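\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{notation}{Notation}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\nh}{\hat{n}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{Equilibrium Seat Allocation and Seat Bias\\ under the Jefferson--D'Hondt Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive the ``pot and ladle'' formula for Jefferson--D'Hondt seat totals from competition between parties, with no distributional assumption on votes. A fixed number of parties divide their votes among districts of comparable magnitudes, whose mean $m$ tends to infinity. If all aggregate vote shares are of larger order than $m^{-1/2}$, then in every Nash or correlated equilibrium the expected seats per district obey the formula up to a vanishing error. If there are also parties of smaller order than $m^{-1/2}$, and the number of districts grows, these parties escape the half-seat loss that the formula predicts. For fixed, rationally independent shares and at least three districts, we prove that every Nash equilibrium asymptotically produces the residual distribution that earlier work obtained from exogenous randomness. For two parties and equal magnitudes we determine the equilibrium payoffs up to $O(m^{-1/2})$ seats per district plus two seats in total, uniformly in the shares. The formula then breaks down at the square root of the usual threshold of relevance.
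\end{abstract}

\noindent\textbf{Keywords:} apportionment, Jefferson--D'Hondt method, seat bias, Colonel Blotto game, equidistribution

\section{Introduction}\label{secIntro}

The \textbf{Jefferson--D'Hondt method}, proposed by Jefferson in 1792 and by D'Hondt in 1882, multiplies the vote shares in a district by a common multiplier and rounds the products down. The multiplier is chosen so that all seats are filled. When the method is applied in $c$ districts, the composition of the assembly depends on where each party's votes are cast. Flis, S{\l}omczy\'nski, and Stolicki \cite{FSS} found that it is nevertheless well predicted by the aggregate vote shares $p_1,\dots,p_n$ and the mean district magnitude $m$. Their \textbf{pot and ladle formula} for the seat total $s_i$ of the $i$-th party is
\begin{equation}\label{eq:pot}
\frac{s_i}{c}=\Big(m+\frac n2\Big)p_i-\frac12 .
\end{equation}
Each party pays half a seat per district into a pot, which is then shared in proportion to votes. The formula is meant for \emph{relevant} parties, whose shares exceed the \emph{threshold of relevance} $t=1/(2m+n)$. Other parties are discarded and the shares renormalized.

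Boratyn, S{\l}omczy\'nski, and Stolicki \cite{BSS} proved \eqref{eq:pot} under the following assumptions. For some choice of multipliers, each party's rounding residuals average to $1/2$ (\textbf{A1a}) and its district shares are uncorrelated with the multipliers (\textbf{A1b}). Non-relevant parties win no seats (\textbf{A2}). District shares are uncorrelated with district vote totals (\textbf{A3}). They single out \textbf{A1} as the assumption that cannot be dispensed with and that needs an explanation, and they look for one in the randomness of votes.

There is a reason to doubt \textbf{A1} that such models do not address. A residual consists of wasted votes, and parties try not to waste votes. They move their effort to districts where another seat is within reach. We therefore ask what remains of \eqref{eq:pot} when every party has complete control over the location of its votes. The resulting game has the same data as the formula: aggregate shares and district magnitudes. For a fixed number of parties, comparable magnitudes, and $m\to\infty$, we obtain three answers.

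\begin{enumerate}
\item \emph{Competition enforces the formula above the scale $m^{-1/2}$.} If all shares are of larger order than $m^{-1/2}$, every equilibrium satisfies \eqref{eq:pot} in expectation, up to $o(1)$. If some shares are instead of smaller order, and $c\to\infty$, those parties pay nothing into the pot (Theorem~\ref{thm:main}).
\item \emph{Competition creates the randomness.} For fixed, rationally independent shares and $c\ge3$, the residuals in every Nash equilibrium converge in law to the limit that Janson \cite{Janson} found for a random house size. In particular, \textbf{A1a} holds in expectation in the limit (Theorem~\ref{thm:equi}).
\item \emph{For two parties the threshold is $\sqrt t$.} With equal magnitudes, an explicit function gives the equilibrium seats per district up to $O(m^{-1/2}+1/c)$. It agrees with \eqref{eq:pot} exactly when both shares are at least $\sqrt t$ (Theorem~\ref{thm:two}).
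\end{enumerate}

The gap at the scale $m^{-1/2}$ in the first result cannot be filled for the approximate equilibria that it covers. With three parties, their payoffs at that scale are not determined by the shares (Proposition~\ref{prop:indet}). Our constants are explicit only for two parties, so for $n\ge3$ we make no numerical claim about small districts.

Sec.~\ref{secGame} defines the game and proves a smoothing lemma. Sec.~\ref{secLit} reviews earlier work. Sec.~\ref{secMain} contains the main theorem. Sec.~\ref{secA1} treats residuals, as well as a variant with strongholds and campaign costs. Sec.~\ref{secThr} is devoted to thresholds.

\begin{notation}
Let:
\begin{itemize}
\item $n\ge2$ be the number of parties, and $p_1\ge\dots\ge p_n>0$ their aggregate shares, summing to $1$;
\item $c\ge2$ be the number of districts, $m_1,\dots,m_c$ their magnitudes, and $m$ the mean magnitude;
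\item $\Lambda\ge1$ be such that $m/\Lambda\le m_k\le\Lambda m$ for every $k$;
\item $X_i^k$, $P_i^k$, and $s_i^k$ be the votes, the vote share, and the seats of party $i$ in district $k$, and $s_i:=\sum_k s_i^k$;
\item $\avg{x^k}:=c^{-1}\sum_{k=1}^c x^k$ denote an average over districts, and $\{x\}$ a fractional part;
\item $C$ denote a positive constant depending only on $n$ and $\Lambda$, which may change from line to line.
\end{itemize}
\end{notation}

\section{The Jefferson--D'Hondt Game}\label{secGame}

\subsection{Apportionments and Equilibria}

When a single district is considered, we omit the index $k$.

\begin{definition}[Apportionment]
A vector $\mathbf s$ of nonnegative integers with sum $m$ is an \emph{apportionment} for the share vector $\mathbf P$ if, for some \emph{multiplier} $\mu>0$, all \emph{residuals} $r_j:=\mu P_j-s_j$ lie in $[0,1]$.
\end{definition}

The multipliers of an apportionment form a closed interval. Summing the residuals gives $\mu=m+\sum_j r_j$. Hence the \emph{seat excess} satisfies
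\begin{equation}\label{eq:excess}
s_i-mP_i=P_i\sum_j r_j-r_i\in[-(1-P_i),\,n].
\end{equation}

\begin{definition}[The game]
Fix a vote total $v>0$, which serves only as a unit. The parties simultaneously choose vectors $\mathbf X_i\in\mathbb R_{\ge0}^c$ with $\sum_k X_i^k=p_iv$. Each district is apportioned, and the payoff of party $i$ is $s_i$. Ties are resolved by an arbitrary measurable rule, possibly random. In a district with no votes the rule may divide the seats in any way, and we set $P_i^k:=s_i^k/m_k$.
\end{definition}

One may read $\mathbf X_i$ as the division of a campaign budget, with votes proportional to spending.

\begin{definition}[Equilibrium]
A joint law of $(\mathbf X_1,\dots,\mathbf X_n)$ is an \emph{$\eps$-equilibrium} if no party $i$ can raise its expected payoff by more than $\eps c$ by replacing $\mathbf X_i$ with a possibly randomized function of $\mathbf X_i$. It is an \emph{$\eps$-Nash equilibrium} if, in addition, the $\mathbf X_i$ are independent.
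\end{definition}

For $\eps=0$ these are the correlated equilibria and the mixed Nash equilibria, respectively.

\begin{remark}[Existence]
Simon and Zame \cite{SZ} proved that, on compact metric strategy spaces, a bounded upper hemicontinuous payoff correspondence with nonempty compact convex values has a Borel selection that admits a mixed Nash equilibrium. The convex hull of the admissible seat totals is such a correspondence. Thus an exact Nash equilibrium exists for some tie-breaking rule. When all parties are large, Proposition~\ref{prop:exist} gives an approximate one for every rule.
\end{remark}

We call a random vector \emph{balanced} if its coordinates are uniform on $[-\frac12,\frac12]$ and sum to zero. Balanced vectors exist in every length greater than one (cf.\ \cite{GR}). Indeed, for $U$ uniform on $[0,1]$, concatenate blocks $(U,1-U)$ and $(U,\{U+\frac12\},1-\{2U\})$ and subtract $\frac12$ from each coordinate. Such vectors allow a party to randomize without changing its vote total.

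\subsection{Smoothing by a Single Party}

A party that randomizes its own vote controls its own residual. The next lemma shows that it also collects its part of the pot from its rivals, even if their votes are fixed and chosen against it.

\begin{lemma}\label{lem:smooth}
In a district of magnitude $m$, let the rivals of party $i$ have fixed votes $y_j\ge0$ with sum $Y$. Let $J$ be a nonempty set of rivals with positive votes. If the vote of party $i$ is uniform on $[a,b]$, where $0\le a<b$, then
\begin{equation}\label{eq:smooth}
\E s_i\ge\Big(m+\frac{|J|+1}{2}\Big)\E P_i-\frac12-C\,\frac{(b+Y)^2}{m(b-a)}\sum_{j\in J}\frac1{y_j}.
\end{equation}
\end{lemma}

\begin{proof}
We use one identity twice. Let $0<t_1\le t_2\le\cdots$ have counting function $N$, and let $\kappa>0$ and $\gamma\in\mathbb R$. For $t_A\le T\le t_{A+1}$, with $t_0=0$ and a missing term read as $\infty$,
\begin{equation}\label{eq:area}
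\int_0^T\big(N(x)-\kappa x+\gamma\big)\,dx=\sum_{l\le A}\Big(\frac{l-\frac12+\gamma}{\kappa}-t_l\Big)+\frac{\gamma^2-(A-\kappa T+\gamma)^2}{2\kappa}.
\end{equation}
Both sides equal $(A+\gamma)T-\kappa T^2/2-\sum_{l\le A}t_l$.

Put $\pi_j:=y_j/Y$, $H:=\sum_{j\in J}1/\pi_j\ge1$, and $\gamma:=|J|/2$. Let $\tau_1\le\tau_2\le\cdots$ be the jump points, with multiplicity, of $N(x):=\sum_{j\ne i}\lfloor x\pi_j\rfloor$. Since $x-n<N(x)\le x$, we have $l\le\tau_l\le l+n$. Thus $\delta_l:=\tau_l-(l-\frac12+\gamma)$ satisfies $|\delta_l|\le n$. Moreover,
\[
N(x)-x+\gamma\le\sum_{j\in J}\big(\tfrac12-\{x\pi_j\}\big),
\]
and the integral of the right side over any interval is at most $H/8$. Apply \eqref{eq:area} with $\kappa=1$ at $T=\tau_A$ and at $T=\tau_B$, and subtract. The last term of \eqref{eq:area} is bounded, so
\begin{equation}\label{eq:block}
\sum_{A<l\le B}\delta_l\ge-CH\qquad\text{for all }0\le A\le B.
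\end{equation}

Now let $M:=m+\gamma+\frac12$, and let $s(z)$ be the number of seats of party $i$ when its share is $z$. The party gains its $l$-th seat when its quotient $z/l$ passes $(1-z)/\tau_{m+1-l}$, the $(m+1-l)$-th largest quotient of its rivals. Hence $s$ jumps at the points
\[
z_l=\frac{l}{l+\tau_{m+1-l}}=\frac{l}{M+\delta_{m+1-l}},\qquad l=1,\dots,m.
\]
Writing $\delta=\delta_{m+1-l}$ and using $M+\delta\ge l$, we get
\[
\frac lM-z_l=\frac{l\delta}{M^2}-\frac{l\delta^2}{M^2(M+\delta)}\ge\frac{l\delta-n^2}{M^2}.
\]
Since $l=\sum_{j=1}^m\ind{l\ge j}$, \eqref{eq:block} shows that $\sum l\,\delta_{m+1-l}\ge-CHm$ over any block of consecutive indices $l$. Therefore $\sum(l/M-z_l)\ge-CH/m$ over any such block.

Apply \eqref{eq:area} to the sequence $(z_l)$, with $\kappa=M$ and with $\frac12$ in place of $\gamma$. Its last term is $O(1/m)$ by \eqref{eq:excess}. We obtain
\[
\int_I\big(s(z)-Mz+\tfrac12\big)\,dz\ge-\frac{CH}m\qquad\text{for every interval }I\subseteq[0,1].
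\]
The density of $P_i$ is increasing on its support and at most $(b+Y)^2/(Y(b-a))$. Its superlevel sets are intervals, so integrating the last inequality over the levels gives \eqref{eq:smooth}.
\end{proof}

\section{Prior Research on Seat Bias and Campaign Games}\label{secLit}

Quantitative results on seat bias start from an exogenous source of randomness. Following P\'olya, Schuster et al.\ \cite{SPDD} draw the vote shares uniformly from the simplex. Heinrich et al.\ \cite{HPS} and Pukelsheim \cite{Puk} allow general densities and let the magnitude grow. Janson \cite[Thms.~3.4 and 3.7]{Janson} fixes rationally independent shares, randomizes the magnitude, and finds both the limiting mean and the limiting law of the seat excess. For several districts, \cite{FSS} gives empirical support for \eqref{eq:pot}. The closest work is \cite{BSS}, which proves \eqref{eq:pot} under \textbf{A1}--\textbf{A3}, argues for \textbf{A1a} when district shares have a smooth density, and leaves \textbf{A1b} open. In all these models the parties do not respond to the rounding. Bredereck et al.\ \cite{Bred} study strategic campaigns under the D'Hondt method, but as a computational problem for a single manipulator.

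Our game is a Colonel Blotto game. With $m_k=1$ it is the classical winner-take-all game, studied for two players with unequal budgets by Roberson \cite{Rob} and for several players with equal budgets by Boix-Adser\`a et al.\ \cite{BEJ}. The General Lotto game, in which budgets bind only in expectation, is treated in \cite{Mye,Hart,Liu}. If seats were divisible, we would have the proportional contest of Friedman \cite{Fri}, in which it is an equilibrium to spend in proportion to district values. That contest explains the leading term $mp_i$ of \eqref{eq:pot}. It says nothing about the seat bias, which is caused by indivisibility. We know of no earlier determination of equilibrium payoffs at that precision.

Two of our tools have familiar origins. Adding uniform or triangular noise before rounding is the technique of dithering \cite{GS}. Summing the deviation inequalities of all players is standard for socially concave games \cite{EMN}, although our payoffs are neither concave nor continuous.

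\section{The Equilibrium Seat Allocation Theorem}\label{secMain}

We divide the parties into \emph{major} ones, $i\le\nh$, and \emph{minor} ones, $i>\nh$. The theorem holds for every division, and it is informative when the division falls at the scale $m^{-1/2}$.

\begin{theorem}\label{thm:main}
Let $1\le\nh\le n$, and put
\[
h:=\big(mp_{\nh}^2\big)^{-1/3},\qquad
h':=\begin{cases}\sqrt m\,p_{\nh+1}+1/c&\text{if }\nh<n,\\ 0&\text{if }\nh=n.\end{cases}
\]
For every tie-breaking rule, every $\eps$-equilibrium, and every party $i$,
\begin{equation}\label{eq:main}
\left|\frac{\E s_i}{c}-\Big(m+\frac{\nh}2\Big)p_i+\frac12\ind{i\le\nh}\right|\le C(h+h'+\eps),
\end{equation}
where $C$ depends only on $n$ and $\Lambda$.
\end{theorem}

\begin{corollary}
Fix $n$ and $\Lambda$, and let $\eps\to0$ and $\sqrt m\,p_{\nh}\to\infty$. If $\nh<n$, let also $\sqrt m\,p_{\nh+1}\to0$ and $c\to\infty$. Then the expected seat bias of party $i$ in any $\eps$-equilibrium is
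\[
\frac{\E s_i}{cm}-p_i=\frac{\nh p_i-\ind{i\le\nh}+o(1)}{2m}.
\]
\end{corollary}

The shares here are not renormalized. A minor party obtains $mp_i+o(1)$ seats per district, even if it lies below the threshold of relevance.

We shall show that each party can secure nearly its claimed payoff. Since the claimed payoffs exhaust the seats, no party can obtain much more. Put
\[
M_k:=m_k+\frac{\nh}{2},\qquad M:=m+\frac{\nh}2,\qquad T_i:=Mp_i-\frac12\ind{i\le\nh},
\]
so that $\sum_iT_i=m$ and $M/\Lambda\le M_k\le\Lambda M$. By \eqref{eq:excess},
\begin{equation}\label{eq:crude}
|s_i^k-M_kP_i^k|\le n.
\end{equation}
Take $v=cM$. In district $k$, suppressing its index, define
\[
x_i:=\frac{X_i^k}{M_k},\quad y_i:=\sum_{j\ne i}x_j,\quad B_i:=p_i+y_i,\quad d_i:=B_i-1,\quad g_i:=\frac{p_id_i^2}{B_i}.
\]
Let $G_i:=\avg{M_k\E g_i^k}\ge0$. If party $i$ plays $x_i=p_i$, its share is $p_i/B_i=p_i-p_id_i+g_i$. The budget constraints give $\sum_kM_kd_i^k=0$, whence
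\begin{equation}\label{eq:flat}
\avg{M_k\,\E(p_i/B_i^k)}=Mp_i+G_i.
\end{equation}
Call a district \emph{regular for $i$} if $y_i\le3$ and $x_j\ge p_j/2$ for all major $j\ne i$. Let $\rho_i$ be the expected fraction of districts that are not regular for $i$. Both $G_i$ and $\rho_i$ depend only on the play of the rivals of $i$.

We need three lemmas. In the first two, the rivals may use any joint law independent of the party's own randomization.

\begin{lemma}[Major parties]\label{lem:major}
Let $\nh\ge2$ and $i\le\nh$, and let $h$ be sufficiently small in terms of $n$ and $\Lambda$. Let $(U^k)$ be balanced and $L:=(m/p_{\nh})^{1/3}$. Then the strategy
\begin{equation}\label{eq:strategy}
X_i^k=p_iM_k+LU^k
\end{equation}
yields $\E s_i/c\ge T_i+G_i/2-Ch-C\rho_i$.
\end{lemma}

\begin{proof}
We have $L^2/m=1/(p_{\nh}L)=h$ and $L/(mp_{\nh})=h^2$. Thus $\zeta:=LU^k/M_k$ satisfies $|\zeta|\le\Lambda h^2p_{\nh}/2\le p_i/2$, and the strategy is feasible. Condition on the rivals' votes. Since $\E\zeta=0$,
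\[
\E P_i=\frac{p_i}{B_i}-\E\frac{y_i\zeta^2}{B_i^2(B_i+\zeta)}\ge\frac{p_i}{B_i}-\frac{2\,\E\zeta^2}{B_i^2}.
\]
If $B_i<\frac12$, then $g_i\ge p_i/(4B_i)\ge p_i^2/(4B_i^2)$. So in all cases $B_i^{-2}\le4+4g_i/p_i^2$, and
\[
\E P_i\ge\frac{p_i}{B_i}-\frac{Ch}m-Ch^4g_i\ge\frac{p_i}{B_i}-\frac{Ch}m-\frac{g_i}2.
\]
In a district regular for $i$, apply Lemma~\ref{lem:smooth} with $J$ the set of the other major parties. It gives $\E s_i^k\ge M_k\E P_i-\frac12-C/(p_{\nh}L)$. In the remaining districts use \eqref{eq:crude}. Averaging and applying \eqref{eq:flat} completes the proof.
\end{proof}

A minor party does better by contesting only a few districts.

\begin{lemma}[Minor parties]\label{lem:minor}
If $i>\nh$ and $h'\le1/\Lambda$, then party $i$ has a strategy that yields $\E s_i/c\ge T_i-Ch'$.
\end{lemma}

\begin{proof}
Let $N:=\lceil c\sqrt m\,p_i\rceil\le ch'$. The numbers $NM_k/(cM)$ are at most $1$ and sum to $N$. Select exactly $N$ districts with these inclusion probabilities: lay intervals of these lengths end to end, and take those hit by a uniformly shifted copy of $\mathbb Z$. Place $w:=p_icM/N\le M/\sqrt m$ votes in each selected district.

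The rivals' district totals $Y^k$ sum to at most $cM$. Conditionally on them, \eqref{eq:crude} and the Cauchy--Schwarz inequality give
\[
\E s_i\ge p_i\sum_k\frac{M_k^2}{w+Y^k}-nN\ge\frac{cp_iM^2}{M+w}-nN\ge cp_i(M-w)-nN.
\]
Finally, $p_iw\le C\sqrt m\,p_i\le Ch'$.
\end{proof}

The term $\rho_i$ in Lemma~\ref{lem:major} has a real cause. Two rivals that stand down in each other's favor act as one party and pay into the pot only once. The next lemma excludes such arrangements between major parties in equilibrium.

\begin{lemma}[Regularity]\label{lem:regular}
If $\nh\ge2$ and $\eps\le1$, then every $\eps$-equilibrium has $\rho_i\le Ch^3$ for all $i$.
\end{lemma}

\begin{proof}
Let party $j$ deviate from $x_j$ to $(x_j+p_j)/2$ in every district. Put $S:=\sum_lx_l$. If $S>0$, its new share is exactly
\[
\frac{P_j}2+\frac{p_j}{2B_j}+f_j,\qquad\text{where}\quad f_j:=\frac{y_j(x_j-p_j)^2}{2SB_j(S+B_j)}.
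\]
If $S=0$, the same expression with $f_j:=0$ is a lower bound. By \eqref{eq:crude}, \eqref{eq:flat}, and the equilibrium condition,
\[
\tfrac12\avg{M_k\E P_j^k}+\tfrac12(Mp_j+G_j)+\avg{M_k\E f_j^k}-n\le\E s_j/c+\eps.
\]
Summing over $j$, we find that $F:=\sum_j(f_j+g_j)$ satisfies $\avg{\E F^k}\le C/m$. By Markov's inequality, it suffices to show that $F\ge p_{\nh}^2/C$ unless $S\le3$ and $x_j\ge p_j/2$ for all major $j$.

Note that $g_j\ge p_j\min(d_j^2,1)/2$ and $p_1\ge1/n$. This settles the cases $|d_1|\ge p_2/2$ and $|d_2|\ge\frac12$. Otherwise $y_1\ge p_2/2$ and $S\le y_1+y_2\le3$, so that $B_j\le4$ and $f_j\ge y_j(x_j-p_j)^2/168$ for all $j$. If $x_1<p_1/2$, then $f_1\ge p_2/C$. If $x_1\ge p_1/2$, then $y_j\ge1/(2n)$ for all $j\ge2$, and $x_j<p_j/2$ implies $f_j\ge p_j^2/C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The numbers $D_i:=\E s_i/c-T_i$ sum to zero. It therefore suffices to prove that $D_i\ge-C(h+h'+\eps)$ for every $i$.

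By \eqref{eq:crude} and \eqref{eq:flat}, the deviation $X_i^k=p_iM_k$ shows that $D_i\ge-n-\eps$. We may thus assume that $h$, $h'$, and $\eps$ are sufficiently small in terms of $n$ and $\Lambda$. For minor parties, Lemma~\ref{lem:minor} gives $D_i\ge-Ch'-\eps$. For major parties, if $\nh\ge2$, Lemmas~\ref{lem:major} and~\ref{lem:regular} give
\begin{equation}\label{eq:withG}
D_i\ge G_i/2-Ch-\eps.
\end{equation}
If $\nh=1$, let party $1$ deviate to $X_1^k=p_1M_k$. By \eqref{eq:excess}, it wins $s_1^k\ge M_kP_1^k-\frac12-\frac12(1-P_1^k)$ seats. By \eqref{eq:flat}, $\avg{M_k\E P_1^k}\ge Mp_1$, which also implies $\avg{1-\E P_1^k}\le\Lambda(1-p_1)\le Ch'$. Hence $D_1\ge-Ch'-\eps$.
\end{proof}

\begin{proposition}\label{prop:exist}
Let $\nh=n$, and let $h$ be sufficiently small in terms of $n$ and $\Lambda$. For every tie-breaking rule, independent play of \eqref{eq:strategy} by all parties is a $Ch$-Nash equilibrium.
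\end{proposition}

\begin{proof}
Conforming parties have $|x_j-p_j|\le p_n/(4n)$. If all conform, Lemma~\ref{lem:major} gives each party $i$ at least $T_i-Ch$ seats per district.

Suppose that party $i$ deviates, and let $l$ be its largest rival. A district can fail to be regular for some $j\ne i$ only if $|x_i-p_i|\ge p_i/2$. In that case $|d_l|\ge p_i/4$, so $g_l\ge p_lp_i^2/32\ge p_n^2/(32n)$. Thus $\rho_j\le Ch^3G_l$ for all $j\neq i$. Summing Lemma~\ref{lem:major} over $j\ne i$, the rivals obtain at least $\sum_{j\ne i}T_j-Ch$. This leaves at most $T_i+Ch$ for party $i$.
\end{proof}

\section{Assumption A1 in Equilibrium}\label{secA1}

Theorem~\ref{thm:main} determines expected seat totals. We now show that equilibrium also determines the limiting law of the residuals. The reason is that any periodic pattern in the rivals' votes could be exploited.

Let $\mathbf V$ be the following random vector, introduced by Janson \cite[Thm.~3.7]{Janson}. Choose an index $j$ with probability $p_j$, put $V_j=0$, and let the other coordinates be independent and uniform on $[0,1]$.

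\begin{theorem}\label{thm:equi}
Fix $n$, $\Lambda$, and shares $p_1,\dots,p_n$ that are linearly independent over $\mathbb Q$. Consider any sequence of games with $c\ge3$ and $m\to\infty$, and any $\eps$-Nash equilibria of these games with $\eps\to0$. Let $K$ be an independent, uniformly chosen district. Then:
\begin{enumerate}
\item[(a)] under the least multiplier, the residual vector of district $K$ converges in law to $\mathbf V$, and its seat excess vector converges in law to $\mathbf p\sum_jV_j-\mathbf V$;
\item[(b)] if $\mu_k$ is the midpoint of the multiplier interval of district $k$, then for every $i$,
\[
\avg{\E r_i^k}\to\frac12,\qquad\avg{\E\mu_k}-m\to\frac n2,\qquad\avg{\E(\mu_kP_i^k)}-p_i\avg{\E\mu_k}\to0.
\]
\end{enumerate}
\end{theorem}

The first limit in (b) is \textbf{A1a} in expectation. The last is, in expectation, the identity for which \cite{BSS} uses \textbf{A1b} and \textbf{A3}.

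For the proof, let $\T:=\{\mathbf a\in(\mathbb R/\mathbb Z)^n:\sum_ja_j=0\}$, with its Haar probability measure. For $\mathbf a\in\T$ and a positive share vector $\mathbf P$, put
\[
R(\mathbf a,\mathbf P):=\Big\{\mathbf r\in[0,1]^n:\ \mathbf r-\mathbf P\sum_jr_j\equiv\mathbf a\pmod{\mathbb Z^n}\Big\}.
\]
The residual vectors of district $k$ are exactly the elements of $R(m_k\mathbf P^k,\mathbf P^k)$.

The correspondence $R$ has a closed graph and nonempty values. Call $(\mathbf a,\mathbf P)$ \emph{degenerate} if some element of $R(\mathbf a,\mathbf P)$ has two coordinates in $\{0,1\}$. The degenerate pairs form a closed set, which is null for each fixed $\mathbf P$. At any other pair, $R$ is a segment parallel to $\mathbf P$ whose endpoints vary continuously. To see this, lift $\mathbf a$ to a real vector with sum zero. The segment is the closure of the set traced by the fractional parts of $\mathbf a+x\mathbf P$ while the nondecreasing function $x\mapsto\sum_j\lfloor a_j+xP_j\rfloor$ equals zero. If that function skips zero, the pair is degenerate.

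For $\mathbf P=\mathbf p$, let $\mathbf r(\mathbf a)$ be the lower endpoint of the segment. Let $e(\mathbf a):=p_1\sum_jr_j(\mathbf a)-r_1(\mathbf a)$ be the corresponding seat excess of party $1$.

Each character of $\T$ has a unique form $\chi(\mathbf a)=\exp(2\pi\ii\,\boldsymbol\kappa\cdot\mathbf a)$ with $\boldsymbol\kappa\in\mathbb Z^n$ and $\kappa_1=0$. Put $\theta_\chi:=\boldsymbol\kappa\cdot\mathbf p$. By rational independence, the map $\chi\mapsto\theta_\chi$ is injective, and $\theta_\chi$ is irrational for $\chi\ne1$.

\begin{lemma}\label{lem:fourier}
Let $p_1,\dots,p_n$ be linearly independent over $\mathbb Q$. Under Haar measure, $\mathbf r(\mathbf a)$ has the law of $\mathbf V$. Moreover, $\int e=(np_1-1)/2$, and $\int e\chi\ne0$ for every character $\chi\ne1$.
\end{lemma}

\begin{proof}
Up to null sets, $\mathbf r\mapsto\mathbf r-\mathbf p\sum_lr_l$ maps the union of the faces $\{r_j=0\}$ of the unit cube bijectively onto $\T$. On the $j$-th face, in the coordinates $l\ne j$, its Jacobian is $1-\sum_{l\ne j}p_l=p_j$. This proves the first claim. The second follows from $\E V_l=(1-p_l)/2$.

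For $\chi\neq1$, put $\eta_j:=\kappa_j-\theta_\chi\ne0$. Then $\chi(\mathbf a)=\exp(2\pi\ii\,\boldsymbol\eta\cdot\mathbf r(\mathbf a))$, and $\exp(2\pi\ii\eta_j)$ has the same value $\omega\ne1$ for all $j$. We have
\[
w_j:=\int_0^1\exp(2\pi\ii\eta_jx)\,dx=\frac{\omega-1}{2\pi\ii\eta_j},\qquad
\int_0^1x\exp(2\pi\ii\eta_jx)\,dx=w_j\,\frac{\omega-w_j}{\omega-1}.
\]
Since $\sum_jp_j\eta_j=0$, also $\sum_jp_j/w_j=0$. With $\Pi:=\prod_jw_j\ne0$, it follows that
\[
\int r_l\chi=\sum_{j\ne l}\frac{p_j\Pi}{w_j}\cdot\frac{\omega-w_l}{\omega-1}=\frac{p_l\Pi}{\omega-1}\Big(1-\frac{\omega}{w_l}\Big).
\]
The sum of these integrals over $l$ is $\Pi/(\omega-1)$. Hence $\int e\chi=p_1\Pi\omega/(w_1(\omega-1))\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equi}]
We use the notation of Sec.~\ref{secMain} with $\nh=n$. The main task is to show that $m_K\mathbf P^K$ converges in law to Haar measure on $\T$.

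\emph{Step 1: linearization.} Summing \eqref{eq:withG} over $i$ gives $G_i\to0$ for all $i$. Thus $\sqrt m\,d_i^K\to0$ in probability. Since $x_j-p_j=(n-1)^{-1}\sum_id_i-d_j$, the displacements $\xi_j^k:=X_j^k-p_jM_k$ satisfy $\xi_j^K/\sqrt m\to0$ in probability. In particular, $\mathbf P^K\to\mathbf p$ in probability.

Let $\mathbf u_j$ be the $j$-th unit vector minus $\mathbf p$. For large $m$ and $|\boldsymbol\xi^k|\le\sqrt m$,
\begin{equation}\label{eq:linear}
m_k\mathbf P^k=m_k\mathbf p+\frac{m_k}{M_k+\sum_j\xi_j^k}\sum_j\xi_j^k\mathbf u_j
=\mathbf A^k+\xi_1^k\mathbf u_1+O\Big(\frac{1+|\boldsymbol\xi^k|^2}{m}\Big),
\end{equation}
where $\mathbf A^k:=m_k\mathbf p+\sum_{j\ge2}\xi_j^k\mathbf u_j$. For each $k$, the variables $\mathbf A^k$ and $\xi_1^k$ are independent. So, for a fixed character $\chi\ne1$,
\[
|\E\chi(m_K\mathbf P^K)|\le\beta+o(1),\qquad\text{where}\quad\beta:=\avg{|\E\chi(\mathbf A^k)|}.
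\]
We shall prove that $\beta\to0$.

\emph{Step 2: a minorant for the seat excess.} Fix $\delta>0$. The minimum of $P_1\sum_jr_j-r_1$ over $R(\mathbf a,\mathbf P)$ is bounded and lower semicontinuous in $(\mathbf a,\mathbf P)$. At $\mathbf P=\mathbf p$ it equals $e(\mathbf a)$ almost everywhere. There is therefore a real trigonometric polynomial $\varphi=\sum_\psi\hat\varphi(\psi)\psi$ on $\T$ that lies strictly below this minimum at $\mathbf P=\mathbf p$ and satisfies $\int|e-\varphi|\le\delta$. By compactness, it stays below the minimum for all $\mathbf P$ near $\mathbf p$. Thus
\begin{equation}\label{eq:minorant}
s_1^k\ge m_kP_1^k+\varphi(m_k\mathbf P^k)\qquad\text{whenever $\mathbf P^k$ is near $\mathbf p$.}
\end{equation}

\emph{Step 3: bounded deviations.} Let party $1$ play $X_1^k=p_1M_k+\zeta^k$, where $(\zeta^k)$ is independent of the rivals, has sum zero, and has coordinates bounded uniformly in $m$. Formula \eqref{eq:linear} still applies, with $\xi_1^k=\zeta^k$.

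The difference $m_KP_1^K-m_Kp_1/B_1^K$ is bounded, because $B_1\ge1/n$. By \eqref{eq:linear} it equals $(1-p_1)\zeta^K+o(1)$ in probability, so its expectation tends to zero. Also, \eqref{eq:flat} gives $\avg{m_k\E(p_1/B_1^k)}\ge mp_1-o(1)$, because $p_1/B_1^K$ is bounded and tends to $p_1$ in probability. By \eqref{eq:minorant}, the deviation earns at least
\[
mp_1+\avg{\E\varphi(\mathbf A^k+\zeta^k\mathbf u_1)}-o(1)
\]
seats per district. By Theorem~\ref{thm:main} and Lemma~\ref{lem:fourier}, the equilibrium payoff is $mp_1+\int e+o(1)$. Hence
\begin{equation}\label{eq:nogain}
\avg{\E\varphi(\mathbf A^k+\zeta^k\mathbf u_1)}\le\int e+o(1).
\end{equation}

\emph{Step 4: exploiting one frequency.} Since $c\ge3$, the districts can be divided into groups of three, four, or five. In each group, let all but one of the $\zeta^k$ be independent and uniform on $[-\ell,\ell]$, and let the last be minus their sum. For distinct $k,l$ in a group, and fixed real $\lambda\ne0$ and $\lambda'$,
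\[
\E\exp\big(\ii(\lambda\zeta^k+\lambda'\zeta^l)\big)\to0\qquad\text{as }\ell\to\infty.
\]
Indeed, as the group has at least three members, the exponent is a nonzero linear form in the independent variables.

Now reweight the law of each group by a density proportional to
\[
1+\frac15\sum_{k\text{ in the group}}\cos(2\pi\theta_\chi\zeta^k+\alpha_k),
\]
with phases $\alpha_k$ to be chosen. The $\zeta^k$ remain bounded and still sum to zero. Note that $\psi(\zeta\mathbf u_1)=\exp(-2\pi\ii\theta_\psi\zeta)$ for every character $\psi$. So, as $\ell\to\infty$ and uniformly in the phases, $\E\psi(\zeta^k\mathbf u_1)$ tends to $\exp(\ii\alpha_k)/10$ for $\psi=\chi$, to its conjugate for $\psi=\bar\chi$, and to zero for every other $\psi\ne1$.

Choose $\alpha_k$ so that $\hat\varphi(\chi)\,\E\chi(\mathbf A^k)\exp(\ii\alpha_k)\ge0$. As $\varphi$ has finitely many terms, there is an $\ell$, independent of $m$, for which
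\[
\E\varphi(\mathbf A^k+\zeta^k\mathbf u_1)\ge\int\varphi+\tfrac15|\hat\varphi(\chi)|\,|\E\chi(\mathbf A^k)|-\delta\qquad\text{for all }k.
\]
With \eqref{eq:nogain} this gives $\big(|\int e\bar\chi|-\delta\big)\limsup\beta\le10\delta$. Letting $\delta\to0$ and using Lemma~\ref{lem:fourier}, we obtain $\beta\to0$.

\emph{Step 5: conclusion.} By Weyl's criterion, $(m_K\mathbf P^K,\mathbf P^K)$ converges in law to $(\mathbf a,\mathbf p)$ with $\mathbf a$ Haar distributed. The limit is almost surely nondegenerate. The continuous mapping theorem, Lemma~\ref{lem:fourier}, and \eqref{eq:excess} now give (a).

The reflection $r_j\mapsto1-r_j$ of all coordinates carries $R(\mathbf a,\mathbf p)$ onto $R(-\mathbf a-n\mathbf p,\mathbf p)$, and $\mathbf a\mapsto-\mathbf a-n\mathbf p$ preserves Haar measure. So every coordinate of the midpoint of $R(\mathbf a,\mathbf p)$ has mean $\frac12$. This proves the first limit in (b). The other two follow from $\mu_k=m_k+\sum_jr_j^k$, $\mu_kP_i^k=s_i^k+r_i^k$, and Theorem~\ref{thm:main}.
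\end{proof}

\subsection{Strongholds and Campaign Costs}

The district-level form of the formula does not require votes to be transferable. Suppose instead that party $i$ chooses efforts $\mathbf Z_i\in(0,\infty)^c$ and receives $b_i^kZ_i^k$ votes in district $k$. Here $(b_i^k)$ is any positive array, deterministic or random, that is independent of the efforts. The payoff is $s_i-\Gamma_i(\mathbf Z_i)$ for some cost function $\Gamma_i$.

\begin{proposition}
Consider an $\eps$-equilibrium of this game with finite expected costs. Assume that, almost surely, all shares $P_i^k$ are at least $1/\Lambda$, and each function $\lambda\mapsto\Gamma_i(\lambda\mathbf Z_i)$ has second derivative at most $\Lambda cm$ on $[\frac12,\frac32]$. Then, for every $i$,
\[
\left|\frac{\E s_i}{c}-\avg{\Big(m_k+\frac n2\Big)\E P_i^k}+\frac12\right|\le C(m^{-1/3}+\eps).
\]
\end{proposition}

\begin{proof}
Let party $i$ multiply $\mathbf Z_i$ by $1+\sigma U$, where $U$ is uniform on $[-\frac12,\frac12]$ and $\sigma:=m^{-2/3}$. Its expected cost rises by at most $Ccm\sigma^2$, and each of its expected shares falls by at most $C\sigma^2$. Conditionally on everything except $U$, Lemma~\ref{lem:smooth} applies in each district, with $J$ the set of all rivals and with error $C/(m\sigma)$. So the expression inside the absolute value is at least $-Cm^{-1/3}-\eps$. These expressions sum to zero over $i$.
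\end{proof}

\section{Relevant Parties and Strategic Thresholds}\label{secThr}

Theorem~\ref{thm:main} locates the order of the share at which a party starts paying into the pot. For two parties we can describe the whole transition.

Let $n=2$ and $m_k=m$ for all $k$. Put $M:=m+1$, so that the threshold of relevance is $t=1/(2M)$. Put $p_*:=\sqrt t\le\frac12$, and define
\[
\Psi(p):=\begin{cases}
M(1-p_*)^2\,\dfrac{p}{1-p}&\text{for }0<p\le p_*,\\[6pt]
Mp-\frac12&\text{for }p_*\le p\le1-p_*,\\[2pt]
m-\Psi(1-p)&\text{for }1-p_*\le p<1.
\end{cases}
\]

\begin{theorem}\label{thm:two}
Let $n=2$, and let all $c\ge2$ districts have magnitude $m\ge1$. For a party with share $p\in(0,1)$, let $q$ be the point of $[p_*,1-p_*]$ nearest to $p$, and let
\[
\sigma:=\frac1{Mq(1-q)}\le\sqrt{8/M}.
\]
The party has a strategy that secures $\E s_i/c\ge\Psi(p)-4\sigma-2/c$ against every strategy of its opponent. Consequently, in every $\eps$-equilibrium,
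\[
|\E s_i/c-\Psi(p)|\le4\sigma+2/c+\eps.
\]
The term $2/c$ may be omitted if $p_*\le p\le1-p_*$.
\end{theorem}

\begin{remark}
For $p<p_*$, the value $\Psi(p)$ exceeds \eqref{eq:pot} by exactly $(1-p/p_*)^2/(2(1-p))$. Thus, as $m,c\to\infty$, the threshold $\sqrt t$ is sharp, including its constant. For $m=1$ and $p\le\frac12$, we have $\Psi(p)=p/(2(1-p))$. This is the value of the General Lotto game \cite{Hart}, although our error bound is vacuous in that case.
\end{remark}

In what follows, $W$ is the sum of two independent variables uniform on $[-\frac12,\frac12]$.

\begin{lemma}\label{lem:tri}
For all $x\in\mathbb R$ and $\lambda\ge0$,
\[
\E\lceil x+\lambda W\rceil-1\ge x-\frac12-\frac{(1-\lambda)^2}{2\max(1,\lambda^2)}.
\]
\end{lemma}

\begin{proof}
The case $\lambda=0$ is immediate. For $\lambda>0$ it suffices to bound $E_\lambda:=\sup_x|\E\{x+\lambda W\}-\frac12|$. By symmetry and periodicity we may take $x\in[0,\frac12]$.

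If $\lambda\le\frac12$, then $\E\{x+\lambda W\}=x+\max(\lambda-x,0)^2/(2\lambda^2)$. This function is convex, equals $\frac12$ at both endpoints, and has minimum $\lambda-\lambda^2/2$. So $E_\lambda=(1-\lambda)^2/2$.

In general, let $f$ be the distance from $\lambda$ to the nearest integer. Modulo $1$, a uniform law of width $\lambda$ is a multiple of Haar measure, plus or minus $f/\lambda$ times a uniform law of width $f$. Convolving two such laws gives $E_\lambda=f^2(1-f)^2/(2\lambda^2)$. This equals $(1-\lambda)^2/2$ for $\lambda\le1$, and it is at most $(\lambda-1)^2/(2\lambda^2)$ for $\lambda\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By a \emph{stake} $w>0$ we mean the vote $w(1+\sigma W)$ if $\sigma\le\frac12$, and the vote $w$ otherwise. Two or more equal stakes can be played with a constant total, by using two independent balanced vectors. We claim that against any opposing vote $y\ge0$, a stake $w$ wins in expectation at least
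\begin{equation}\label{eq:line}
Mq(2-q)-\frac12-Mq^2\,\frac yw-4\sigma
\end{equation}
seats. With $z:=w/(w+y)$ and $\Delta:=M(z-q)^2/z$, this expression equals $Mz-\frac12-\Delta-4\sigma$.

By \eqref{eq:excess}, a party with share $P$ wins at least $\lceil MP\rceil-1$ seats. This proves the claim if $\sigma>\frac12$. Otherwise put $\lambda:=z(1-z)/(q(1-q))$. Then
\[
MP=Mz+\frac{\lambda W}{1+z\sigma W}\ge Mz+\lambda W-2\sigma\lambda.
\]
By Lemma~\ref{lem:tri}, the expected number of seats falls short of $Mz-\frac12$ by at most
\[
\frac{(1-\lambda)^2}{2\max(1,\lambda^2)}+2\sigma\lambda\le\frac{(1-\lambda)^2}2+4\sigma.
\]
This inequality is clear for $\lambda\le2$. For $\lambda>2$ it follows from $2\sigma(\lambda-1)\le\frac38(\lambda-1)^2+\frac83\sigma^2$. Finally,
\[
|1-\lambda|=\frac{|q-z|\,|1-q-z|}{q(1-q)}\le\frac{|q-z|}{\min(q,1-q)}\le\frac{|q-z|}{p_*}.
\]
Hence $(1-\lambda)^2/2\le M(q-z)^2\le\Delta$, and the claim follows.

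Take $v=c$, so that the opponent's votes average $1-p$. If $p\ge p_*$, play the stake $w=p$ in every district. The average of \eqref{eq:line} is then $\Psi(p)-4\sigma$, both when $q=p$ and when $q=1-p_*$.

If $p<p_*$, let $w:=(1-p)p_*/(1-p_*)>p$. Divide the $cp$ votes into $N:=\lfloor cp/w\rfloor\le c-1$ stakes $w$ and a remainder, and assign these to distinct districts uniformly at random. Put $\gamma:=M(1-p_*)^2/(1-p)$. By \eqref{eq:line}, each stake earns at least $Mp_*-\frac12-4\sigma=\gamma w-4\sigma$.

The remainder is played without noise, and so is the single stake if $N=1$. By Jensen's inequality, a fixed vote $w'\in(0,w]$ in a random district earns at least $Mw'/(w'+1-p)-1\ge\gamma w'-1$. The total is therefore at least $\gamma cp-4\sigma c-2=c\Psi(p)-4\sigma c-2$.

The statement about equilibria follows because $\Psi(p)+\Psi(1-p)=m$ and both parties have the same $\sigma$.
\end{proof}

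For parties of comparable size, a uniform strategy gives a bound that is useful at realistic magnitudes.

\begin{proposition}
In the setting of Theorem~\ref{thm:two}, let $r:=1-p\ge p_*$. Then the party with share $p$ can secure
\[
\frac{\E s_i}c\ge Mp-\frac12-\frac{Mr}{p}\Big(2r-\sqrt{r^2+t}-\sqrt{r^2-t}\Big).
\]
\end{proposition}

\begin{proof}
Put $a:=M(1-\sqrt{r^2+t})^2$, $b:=M(1-\sqrt{r^2-t})^2$, and $A:=M(1-r^2)-\frac12$. Then $a<b$ and $A\le m$. Choose units in which the party's votes average $(a+b)/2$, and use a balanced vector to make them uniform on $[a,b]$ in every district. We claim that against a vote $y$, the number $s$ of seats won satisfies $\E s+y\ge A$.

The party gains its $l$-th seat when its vote exceeds $y/\nu_l$, where $\nu_l:=M/l-1$. If $y\le a\nu_m$, it wins all seats almost surely, and the claim holds. Otherwise let $l$ be the least index with $y>a\nu_l$. Then
\[
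\E s+y\ge l-1+\frac{\max(b-y/\nu_l,0)}{b-a}+y\ge\min(l+a\nu_l,\ l-1+b\nu_l),
\]
since the middle expression is linear in $y$ on $[a\nu_l,b\nu_l]$ and increasing afterwards. By the inequality of arithmetic and geometric means, $l+a\nu_l\ge2\sqrt{aM}-a\ge A$ and $l-1+b\nu_l\ge2\sqrt{bM}-b-1=A$. This proves the claim. It remains to substitute the average value $r(a+b)/(2p)$ of $y$.
\end{proof}

For example, take $m=10$ and $p=0.4$, for which \eqref{eq:pot} predicts $3.9$ seats per district. Applying the proposition to both parties places the expected number between $3.86$ and $3.97$ in every exact equilibrium, for every $c\ge2$.

\subsection{Indeterminacy at the Threshold}

With three parties, Theorem~\ref{thm:two} has no analogue for approximate equilibria. Two parties at the threshold may either compete everywhere or divide the districts between them.

\begin{proposition}\label{prop:indet}
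Let $n=3$, let $c\ge4$ be even, let all magnitudes equal $m$, and let $p_2=p_3=(2m)^{-1/2}$. As $m\to\infty$, there are two $o(1)$-Nash equilibria in which each small party expects, respectively, $mp_2-\frac12+o(1)$ and $mp_2-\frac14+o(1)$ seats per district.
\end{proposition}

\begin{proof}
Take $v=cm$, and put $q:=1/\sqrt2$, $Q:=q\sqrt m=mp_2$, and $\sigma:=m^{-1/3}$. In profile I, the nominal votes are $(m-2Q,Q,Q)$ in every district. In profile II, they are $(m-2Q,2Q,0)$ in half of the districts and $(m-2Q,0,2Q)$ in the others. Each party independently multiplies its nonzero nominal votes by $1+\sigma U^k$, with $(U^k)$ balanced.

Such noise changes an expected share $P$ by $O(\sigma^2P(1-P))$. Lemma~\ref{lem:smooth} with $J=\{1\}$ shows that a conforming small party $j$ has
\begin{equation}\label{eq:small}
\E s_j^k\ge m\E P_j^k-\tfrac12-o(1)
\end{equation}
in each district it contests, provided that party $1$ has between $m/2$ and $2m$ votes there and the other small party has $O(\sqrt m)$.

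\emph{Deviations by a small party $i$.} Suppose that it places $x=u\sqrt m$ votes in a district where its rivals' nominal total is $m-y\sqrt m$. Thus $y=q$ in profile I, and $y\in\{0,2q\}$ in profile II.

First let $u\le10$. Apply Lemma~\ref{lem:smooth} to party $1$, with $J$ the set of small parties having at least $m^{0.45}$ votes, or use \eqref{eq:excess} if that set is empty. This gives $\E s_1^k\ge m\E P_1^k+|J|/2-o(1)$. Together with \eqref{eq:small}, it yields
\[
\E s_i^k\le m\E P_i^k-\tfrac12\ind{x\ge m^{0.45}}+o(1)=x+u(y-u)-\tfrac12\ind{x\ge m^{0.45}}+o(1).
\]
Put $\lambda:=q$ in profile I and $\lambda:=2q$ in profile II. Maximizing over $u$, we get
\begin{equation}\label{eq:lagrange}
\E s_i^k-x+\lambda u\le\max\Big(0,\frac{(y+\lambda)^2}4-\frac12\Big)+o(1).
\end{equation}
This also holds for $u>10$. In that case \eqref{eq:excess} bounds the left side by
\[
3+u\Big(\lambda+o(1)-\frac{u-y}{1+(u-y)/\sqrt m}\Big),
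\]
which is negative for large $m$.

The sum of $x-\lambda u$ over districts is fixed by the budget. By \eqref{eq:small} and $q^2=\frac12$, conforming play attains \eqref{eq:lagrange} in expectation, up to $o(1)$, in every district. It is therefore an $o(1)$-best response. It earns $Q-\nu/4+o(1)$ seats per district, where $\nu$ is the number of small parties contesting each district: $2$ in profile I and $1$ in profile II.

\emph{Deviations by party $1$.} Suppose that it places $x$ votes in a district, and put $d:=(x+2Q)/m-1$. Its nominal quota is
\[
\frac{mx}{x+2Q}=m-2Q+2Qd-\frac{2Qd^2}{1+d}.
\]
For $x\in[m/2,2m]$, \eqref{eq:small} gives $\E s_1^k\le m-2Q+2Qd+\nu/2+o(1)$. For other $x$ and large $m$, we have $|d|\ge\frac13$. The term $2Qd^2/(1+d)$ then dominates both the bounded seat excess and the effect $O(\sigma^2Q/(1+d))$ of the noise, so the same bound holds. Since $d$ averages to zero, no deviation earns more than $m-2Q+\nu/2+o(1)$ seats per district. Up to $o(1)$, this is what party $1$ obtains by conforming.
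\end{proof}

\end{document}
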